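\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathsf{T}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof that Greedy Householder Factorization is Minimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

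\begin{document}
\maketitle

\begin{abstract}
Dash and Siripuram showed that a greedy eigenvector algorithm writes an
orthogonal matrix as a product of the fewest possible Householder matrices.
We prove this theorem from one observation: after a greedy step, the residual
matrix exchanges two explicit vectors, and so fixes their sum. We also revisit
two companion claims, which are false as stated. 1) In place of their error
bound, we compute the error after $m$ steps exactly and show that no product
of $m$ Householder matrices does better. 2) In place of their claim that two
columns of $\bY=\bH\bX$ determine a Householder matrix $\bH$ and a binary
matrix $\bX$, we prove this under an explicit generic condition, with
recovery in linear time.
\end{abstract}

\noindent\textbf{Keywords:} Householder matrices, greedy approximation,
structured dictionary learning

\section{Introduction and Related work}

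In orthogonal dictionary learning, one observes $\bY=\bV\bX$ and seeks the
orthogonal matrix $\bV\in\mathbb{R}^{n\times n}$ together with the
coefficients $\bX$. The dictionary is cheap to store and apply if it is a short
product of Householder matrices $\bI-2\bu\bu^\T$, $\lVert\bu\rVert=1$
\cite{rusu2016}. Dash and Siripuram \cite{ds2025} study two questions about
this model.
\begin{enumerate}
\item \emph{Short factorizations:} Does choosing the best single reflection
at each step lead to a shortest factorization of $\bV$, and how large is the
error along the way?
\item \emph{Recovery from few samples:} If the dictionary is one Householder
matrix and $\bX$ is binary, do two columns of $\bY$ determine both?
\end{enumerate}
Their main result, \cite[Theorem 1]{ds2025}, says that the greedy factorization
is a shortest one. Its proof uses the complex spectral decomposition, the
existence of some Householder factorization, a split into cases by the parity
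of its length, and a count of eigenvalue multiplicities.

The length of a shortest factorization is classical: it is the codimension of
the space fixed by $\bV$ \cite{cartan,scherk,uhlig}. So is the strategy of
enlarging that space one reflection at a time, which we follow. It is also
known that reflecting along any nonzero vector in the range of $\bI-\bV$
enlarges it; see Brady and Watt \cite{bradywatt}, and McCammond and Paolini
\cite[Lemma 2.6]{mp}, who derive this from Wall's parametrization of the
orthogonal group. This gives a second route to the theorem. In its most
elementary form, one identifies the range of $\bI-\bV$ with the orthogonal
complement of the fixed space, deduces that $\bx-\bV\bx=\bu$ is solvable for
the greedy vector $\bu$, and shows from $\lVert\bV\bx\rVert=\lVert\bx\rVert$
that the reflection takes $\bV\bx$ to $\bx$.

The closest work on the greedy rule itself is by Rusu
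\cite[Section II-C]{rusu2018}. He applies it to the negative eigenvalues of
$\bV+\bV^\T$, computes from complex eigenvectors the eigenvectors for $\pm1$
that a step creates, and gives the error once those eigenvalues are used up.
The change of spectrum in our Lemma~\ref{lem:spectrum} appears there in that
setting.

Our simplification is to read the new fixed vector directly off the
eigenvector equation: it is $\bu-\bV^\T\bu$. This removes the complex
eigenvectors and the cases from the spectral proofs, and removes the three
steps above from the classical one. The whole proof of the main theorem is
Lemma~\ref{lem:swap} and the paragraph after it. The rest of the paper
corrects Theorems 2 and 3 of \cite{ds2025} and is not needed for that proof.

\section{Factoring with a few Householders}

\subsection{Problem statement and discussion}

Let $\bV\in\mathbb{R}^{n\times n}$ be orthogonal. Write $\mathcal{H}_m$ for the
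set of products of at most $m$ Householder matrices, the empty product being
$\bI$. We want the least $m$ with $\bV\in\mathcal{H}_m$, and good
approximations to $\bV$ in the Frobenius norm for smaller $m$. Put
\[
\bV_\sym=\tfrac12(\bV+\bV^\T),\qquad
\Fix(\bV)=\{\bx:\bV\bx=\bx\},\qquad r=n-\dim\Fix(\bV),
\]
and let $-1\le\lambda_1\le\dots\le\lambda_n\le1$ be the eigenvalues of
$\bV_\sym$.

\subsection{Algorithm and Main Results}

Algorithm~\ref{alg:greedy} is the procedure of \cite{ds2025}, with the factors
numbered from $1$. Everything below holds for every choice of eigenvector in
line 3. Since Householder matrices are their own inverses,
$\bV=\hat\bV_k\bV_k$ at every step.

\begin{algorithm}[ht]
\small
\caption{Greedy Householder factorization \cite{ds2025}}
\label{alg:greedy}
\textbf{Input:} an orthogonal matrix $\bV$ and a tolerance $\epsilon\ge0$\\
\textbf{Output:} Householder matrices $\bH_1,\dots,\bH_k$
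\begin{algorithmic}[1]
\State $k\gets0$,\quad $\bV_0\gets\bV$,\quad $\hat\bV_0\gets\bI$
\While{$\lVert\bV-\hat\bV_k\rVert_F>\epsilon$ and $k<n$}
\State $\bu\gets$ a unit eigenvector for the least eigenvalue of $(\bV_k)_\sym$
\State $\bH_{k+1}\gets\bI-2\bu\bu^\T$,\quad
       $\bV_{k+1}\gets\bH_{k+1}\bV_k$,\quad
       $\hat\bV_{k+1}\gets\hat\bV_k\bH_{k+1}$
\State $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

As in the proof given in \cite{ds2025}, termination in the main theorem means
exact termination. Thus $\epsilon=0$ everywhere except in
Corollary~\ref{cor:tolerance}.

\begin{theorem}[{\cite[Theorem 1]{ds2025}}]\label{thm:main}
Algorithm~\ref{alg:greedy} stops after exactly $r$ steps, with
$\bV=\bH_1\cdots\bH_r$, and $r$ is the least $m$ for which
$\bV\in\mathcal{H}_m$.
\end{theorem}

\begin{theorem}\label{thm:error}
For $0\le m\le r$,
\[
\lVert\bV-\hat\bV_m\rVert_F^2=2\sum_{i>m}(1-\lambda_i)+
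\begin{cases}
0&\text{if }\det\bV=(-1)^m,\\
2(1+\lambda_{m+1})&\text{otherwise.}
\end{cases}
\]
No product of exactly $m$ Householder matrices is closer to $\bV$ than
$\hat\bV_m$.
\end{theorem}

\begin{corollary}\label{cor:tolerance}
For any $\epsilon\ge0$, Algorithm~\ref{alg:greedy} stops at the least $m$ such
that some matrix in $\mathcal{H}_m$ is within $\epsilon$ of $\bV$.
\end{corollary}

\subsection{Proof}

\begin{lemma}\label{lem:swap}
Let $\bV$ be orthogonal, let $\bu$ be a unit vector with
$\bV_\sym\bu=\lambda\bu$ and $\lambda<1$, and let $\bH=\bI-2\bu\bu^\T$. Then
$\bH\bV$ exchanges $\bu$ and $-\bV^\T\bu$, and
$\Fix(\bV)\subsetneq\Fix(\bH\bV)$.
\end{lemma}

\begin{proof}
We have $\bV\bu+\bV^\T\bu=2\lambda\bu$ and $\bu^\T\bV\bu=\lambda$, so
\begin{equation}\label{eq:swap}
\bH\bV\bu=\bV\bu-2\lambda\bu=-\bV^\T\bu,\qquad
\bH\bV(-\bV^\T\bu)=-\bH\bu=\bu.
\end{equation}
Hence $\bH\bV$ fixes the sum $\ba=\bu-\bV^\T\bu$. A vector fixed by $\bV$ is
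also fixed by $\bV^\T$ and by $\bV_\sym$. As $\lambda\ne1$, it is orthogonal to
$\bu$, and so is fixed by $\bH\bV$. The vector $\ba$ is not one of these,
because $\bu^\T\ba=1-\lambda\neq0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

While $\bV_k\ne\bI$, its trace is less than $n$, so the least eigenvalue of
$(\bV_k)_\sym$ is less than $1$ and Lemma~\ref{lem:swap} raises
$\dim\Fix(\bV_k)$. The algorithm therefore reaches $\bV_m=\bI$, that is,
$\bV=\bH_1\cdots\bH_m$, for some $m\le r$. Conversely, a product of $p$
Householder matrices fixes everything orthogonal to its $p$ Householder
vectors, so any factorization of $\bV$ has length $p\ge r$. Thus $m=r$, and
this length is minimal. \qed

\subsubsection{Proof of Theorem~\ref{thm:error} and
Corollary~\ref{cor:tolerance}}

The exchange \eqref{eq:swap} also determines the entire new spectrum.

\begin{lemma}\label{lem:spectrum}
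In the setting of Lemma~\ref{lem:swap}, the eigenvalues of $(\bH\bV)_\sym$ are
those of $\bV_\sym$ with one change. If $\lambda=-1$, one copy of $\lambda$
becomes $1$. If $\lambda>-1$, two copies of $\lambda$ become $-1$ and $1$.
\end{lemma}

\begin{proof}
Put $\bW=\bH\bV$, $\ba=\bu-\bV^\T\bu\ne\mathbf{0}$ and $\bb=\bu+\bV^\T\bu$.
By \eqref{eq:swap}, $\bW\ba=\ba$ and $\bW\bb=-\bb$; the same then holds for
$\bW^\T=\bW^{-1}$ and for $\bW_\sym$. Since
$\lVert\bb\rVert^2=2(1+\lambda)$, the space
$P=\operatorname{span}(\ba,\bb)=\operatorname{span}(\bu,\bV^\T\bu)$ is a line
if $\lambda=-1$ and a plane otherwise. On $P$ the matrix $\bV_\sym$ is
multiplication by $\lambda$, because it commutes with $\bV^\T$. For
$\bx\perp P$, both $\bx$ and $\bV\bx$ are orthogonal to $\bu$, so
$\bW\bx=\bV\bx$ and $\bW^\T\bx=\bV^\T\bx$. The two symmetric parts therefore
agree on the invariant subspace $P^\perp$.
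\end{proof}

We use two facts about an orthogonal matrix $\bW$. First,
$\lVert\bW-\bI\rVert_F^2=2\tr(\bI-\bW_\sym)$. Second, if $\det\bW=-1$, then
$\det(\bI+\bW)=\det\bW\det(\bW^\T+\bI)=-\det(\bI+\bW)$, so $-1$ is an
eigenvalue of $\bW$ and is the least eigenvalue of $\bW_\sym$.

\emph{The error.} Let $L_m$ be the list $(\lambda_{m+1},\dots,\lambda_n)$
followed by $m$ ones, and let $L_m^-$ be $L_m$ with its first entry replaced by
$-1$. We claim that for $m\le r$ the ordered spectrum of $(\bV_m)_\sym$ is
$L_m$ if $\det\bV_m=1$, and $L_m^-$ if $\det\bV_m=-1$. By the second fact, the
claim holds whenever the spectrum is $L_m$; in particular it holds for $m=0$.
Assume it for some $m<r$ and apply Lemma~\ref{lem:spectrum} to $\bV_m$. If the
least eigenvalue is $-1$, the new spectrum is $L_{m+1}$. Otherwise
$\det\bV_m=1$ and the spectrum is $L_m$, so the new spectrum is $L_{m+1}^-$,
with $\det\bV_{m+1}=-1$. This proves the claim. The error formula now follows
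from the first fact, since
$\lVert\bV-\hat\bV_m\rVert_F=\lVert\bV_m-\bI\rVert_F$ and
$\det\bV_m=(-1)^m\det\bV$. (If $\det\bV_m=-1$, then $m<r\le n$, so
$\lambda_{m+1}$ exists.)

\emph{Optimality.} Let $\bQ$ be a product of $m$ Householder matrices, put
$\bW=\bQ^\T\bV$, and let $\mu_1\le\dots\le\mu_n\le1$ be the eigenvalues of
$\bW_\sym$. The Courant--Fischer theorem \cite{hj} says that $\mu_i$ is the
minimum, over $i$-dimensional subspaces, of the maximum of $\bx^\T\bW\bx$ over
unit vectors in the subspace. On $\Fix(\bQ)$, which has codimension at most
$m$, we have $\bx^\T\bW\bx=\bx^\T\bV\bx$. For $i\le n-m$, this space meets the
span of orthonormal eigenvectors of $\bV_\sym$ for
$\lambda_1,\dots,\lambda_{m+i}$ in dimension at least $i$. Hence
$\mu_i\le\lambda_{m+i}$. Moreover $\det\bW=\det\bV_m$, and $\mu_1=-1$ if this
determinant is $-1$. So the spectrum of $\bW_\sym$ is entrywise at most that
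of $(\bV_m)_\sym$, and
\[
\lVert\bV-\bQ\rVert_F^2=2\tr(\bI-\bW_\sym)
\ge2\tr\bigl(\bI-(\bV_m)_\sym\bigr)=\lVert\bV-\hat\bV_m\rVert_F^2 .
\]

\emph{The tolerance.} A run with tolerance $\epsilon$ is an initial part of an
exact run, so it stops at some $m\le r$ with error at most $\epsilon$. If a
product of $k<m$ Householder matrices were within $\epsilon$ of $\bV$, then by
optimality so would be $\hat\bV_k$, and the run would have stopped by step
$k$. \qed

\subsection{Illustration of the error formula}

The bound on the squared error claimed in \cite[Theorem 2]{ds2025} is
\[
2\Bigl(n-\tr\bV-2\lfloor m/2\rfloor+\sum_{i\le m}\lambda_i\Bigr)
=2\sum_{i>m}(1-\lambda_i)+2\,(m\bmod2).
\]
By Theorem~\ref{thm:error}, it is valid for a given $m\le r$ exactly when
$\det\bV=(-1)^m$ or $1+\lambda_{m+1}\le(m\bmod2)$. It fails, for instance, for
\[
\bV=\begin{bmatrix}-1&0&0\\0&0&-1\\0&1&0\end{bmatrix},\qquad
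(\lambda_1,\lambda_2,\lambda_3)=(-1,0,0).
\]
Here the squared errors after $0,1,2,3$ steps are $8,4,4,0$, while the claimed
bound for $m=2$ is $2$.

\section{Recovering a Householder Dictionary from 2 samples}

Now let $\bY=\bH\bX$, where $\bH=\bI-2\bu\bu^\T$ is a Householder matrix and
$\bX\in\{0,1\}^{n\times2}$. Denote the columns by $\by_j$ and $\bx_j$, and the
all-ones vector by $\one$. (Some restriction on $\bX$ is needed, as noted in
\cite[Theorem 4]{ds2025}: every Householder matrix $\bH'$ gives
$\bY=\bH'(\bH'\bY)$.)

Theorem 3 of \cite{ds2025}, first stated in \cite{ds2024}, asserts that $\bY$
determines $\bH$ and $\bX$. This is false for $n\ge3$, even when the columns are
distinct and nonzero. The matrices $\bH$ and $\bH'$ that exchange coordinates
$1,2$ and coordinates $1,3$, respectively, are both Householder, and
\[
\bH\,[\,\be_2\ \ \be_1\,]=[\,\be_1\ \ \be_2\,]=\bH'\,[\,\be_3\ \ \be_2\,].
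\]
Allowing permutations and signs does not repair the claim: for $n\ge4$ and
$\bX=\bY=[\,\be_1\ \ \be_2\,]$, each of the infinitely many unit vectors
$\bu\perp\be_1,\be_2$ is a solution. The following version is true, and its
hypothesis can be checked from the data.

\begin{theorem}\label{thm:recovery}
Let $t_j=\lVert\by_j\rVert^2-\one^\T\by_j$. If $t_1$, $t_2$ and $t_1\pm t_2$
are nonzero, then $\bY$ determines $\bH$ and $\bX$ uniquely, and $\bX$ and
$\pm\bu$ can be found in $O(n)$ operations of exact real arithmetic. If
$\bx_1,\bx_2$ are distinct and nonzero, the hypothesis holds for every $\bu$
outside the five hyperplanes orthogonal to $\one$, $\bx_1$, $\bx_2$ and
$\bx_1\pm\bx_2$.
\end{theorem}

Sums and sums of squares of the entries of $\bY$ are used in \cite{ds2024} to
estimate parameters of a random model for $\bX$. Here the same two statistics,
taken column by column, give an exact identity.

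\subsection{Proof of Theorem~\ref{thm:recovery}}

For any solution, $\lVert\by_j\rVert^2=\lVert\bx_j\rVert^2=\one^\T\bx_j$ and
$\bx_j-\by_j=2(\bu^\T\bx_j)\bu$. Therefore
\[
t_j=\one^\T(\bx_j-\by_j)=2(\bu^\T\bx_j)(\one^\T\bu).
\]
This proves the last assertion. It also gives
$t_2(\bx_1-\by_1)=t_1(\bx_2-\by_2)$, that is,
\begin{equation}\label{eq:decode}
t_2\bx_1-t_1\bx_2=t_2\by_1-t_1\by_2 .
\end{equation}
The right side depends only on $\bY$. An entry on the left is $0$, $t_2$,
$-t_1$ or $t_2-t_1$ according as that row of $\bX$ is $(0,0)$, $(1,0)$, $(0,1)$
or $(1,1)$. By hypothesis these four numbers are distinct, so
\eqref{eq:decode} reveals $\bX$ row by row. Finally, $\bx_1-\by_1$ is a
multiple of $\bu$, and it is nonzero because its entries sum to $t_1$.
Normalizing it gives $\pm\bu$. Each step takes $O(n)$ operations. \qed

\subsection{Illustration of Theorem~\ref{thm:recovery}}

In the example of \cite{ds2025}, the data are $\by_1=\frac13(-1,1,-4)^\T$ and
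$\by_2=\frac19(-8,-4,1)^\T$. Then $t_1=10/3$ and $t_2=20/9$, and
\eqref{eq:decode} reduces to $2\bx_1-3\bx_2=(2,2,-3)^\T$. Hence
$\bx_1=(1,1,0)^\T$ and $\bx_2=(0,0,1)^\T$, and normalizing $\bx_1-\by_1$ gives
$\bu=\frac13(2,1,2)^\T$.

\section{Discussion and Future Work}

Lemma~\ref{lem:swap} uses only $\lambda<1$, so any such eigenvector leads to a
shortest factorization. Choosing the least eigenvalue is what makes the partial
products optimal as well. Because $\bH^2=\bI$, a product of $k$ Householder
matrices is also a product of $k+2$. So for $1\le m\le r$, the better of
$\hat\bV_{m-1}$ and $\hat\bV_m$ is a nearest point to $\bV$ in all of
$\mathcal{H}_m$.

Theorem~\ref{thm:recovery} replaces the exponential search of \cite{ds2025} for
generic $\bu$. It assumes noiseless data and gives only a sufficient condition
for uniqueness. We have not classified the remaining cases, nor treated
dictionaries with more than one Householder factor.

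\begin{thebibliography}{10}

\bibitem{rusu2016}
C.~Rusu, N.~Gonz\'alez-Prelcic and R.~W. Heath,
Fast orthonormal sparsifying transforms based on Householder reflectors,
\emph{IEEE Trans. Signal Process.} 64 (2016), 6589--6599.

\bibitem{ds2025}
A.~Dash and A.~Siripuram,
Exploring the limitations of structured orthogonal dictionary learning,
arXiv:2501.15094 (2025).

\bibitem{cartan}
\'E.~Cartan, \emph{Le\c{c}ons sur la th\'eorie des spineurs}, Hermann, 1938.

\bibitem{scherk}
P.~Scherk, On the decomposition of orthogonalities into symmetries,
\emph{Proc. Amer. Math. Soc.} 1 (1950), 481--491.

\bibitem{uhlig}
F.~Uhlig, Constructive ways for generating (generalized) real orthogonal
matrices as products of (generalized) symmetries,
\emph{Linear Algebra Appl.} 332--334 (2001), 459--467.

\bibitem{bradywatt}
T.~Brady and C.~Watt, A partial order on the orthogonal group,
\emph{Comm. Algebra} 30 (2002), 3749--3754.

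\bibitem{mp}
J.~McCammond and G.~Paolini,
Factoring isometries of quadratic spaces into reflections,
arXiv:2103.02507 (2021).

\bibitem{rusu2018}
C.~Rusu, Approximate eigenvalue decompositions of linear transformations with
a few Householder reflectors, arXiv:1811.07624 (2018).

\bibitem{hj}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed.,
Cambridge University Press, 2013.

\bibitem{ds2024}
A.~Dash and A.~Siripuram,
Efficient matrix factorization via Householder reflections,
arXiv:2405.07649 (2024).

\end{thebibliography}

\end{document}
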